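# Average case rates beyond quadratics: a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

On random quadratics whose spectral density behaves like $\lambda^\xi$ near zero, the optimal average case rate of first order methods is $t^{-2\xi-4}$, and the Generalized Chebyshev Method attains it. [Cun21] conjectured that this theory has a local counterpart for general convex functions.

We determine that counterpart in the following model. The initial error is an isotropic Gaussian independent of the objective, and the dimension tends to infinity before $t$. The spectral hypothesis concerns only the Hessian at the minimizer. The derivatives of orders $2$ to $p$, with $p\ge3$, are bounded independently of the dimension.

We prove that the quadratic rate can be guaranteed if and only if $(\xi+1)(p-2)\ge2$. Below this threshold we find the optimal rate up to constants, with a lower bound for all randomized first order methods. For the square Marchenko–Pastur law it is $t^{-18/7}$ under a Lipschitz Hessian, and the quadratic rate $t^{-3}$ requires six derivatives. The Generalized Chebyshev and Nesterov methods do not attain these rates: an arbitrarily small smooth perturbation of a quadratic slows both to $\Omega((t\log t)^{-2})$.

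## 1 Introduction

Average case analysis asks how fast a method is on a typical problem. For quadratics, [PS20] reduced this question to integrals of polynomials against the spectral distribution of the Hessian. [SP20] showed that under strong convexity the optimal rate is asymptotically that of the worst case.

Without strong convexity the two analyses separate. [Paq+20] computed average rates under the Marchenko–Pastur law. [Cun21; Cun+22] then showed that a density of order $\lambda^\xi$ near zero gives the optimal rate $t^{-2\xi-4}$, compared with $t^{-2}$ in the worst case. The rate is attained by their Generalized Chebyshev Method (GCM). Related rates under source conditions appear in [Bra87; VY22].

These results use the identity between methods and polynomials, which holds only for quadratics. [Cun21] names non-quadratic problems as the main next step, and conjectures local convergence and local average case rates for general convex functions, in the manner of [WLA21]. The analyses of momentum in [WLA21; KW24; Orv26] need strong convexity or a Polyak–Łojasiewicz inequality. Here the spectrum reaches zero, and we know of no earlier dimension-free oracle bound better than $O(t^{-2})$.

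The conjecture is informal. We read it as asking what rate the spectrum at the minimizer guarantees in a neighborhood whose size does not depend on the dimension. We answer this for Gaussian initial errors in the high dimensional limit.

* **The optimal rate.** Suppose the objective has $p\ge3$ bounded derivatives, in the sense of Definition 2, and let $\theta=(\xi+1)(p-2)$. The optimal rate is $t^{-2\xi-4}$ if $\theta\ge2$, and $t^{-2-4\theta/(2p-2-\theta)}$ otherwise (Theorems 1 and 2). There are no logarithmic gaps. The upper bound holds for any initial radius, and the lower bound holds however small the nonlinearity is.
* **Stable Hessians.** If the Hessian is Lipschitz and stays within constant factors of its value at the minimizer, the quadratic rate is attained for every $\xi$. The Lipschitz constant may grow with the dimension (Theorem 3).
* **The GCM.** With a Lipschitz Hessian, $\beta>1$ and a strict overestimate of the smoothness constant, the GCM converges locally at rate $t^{-2}$ (Theorem 4). This exponent cannot be improved on average, even for $C^\infty$ objectives, and the same is true of Nesterov's method (Theorem 5).

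The threshold comes from comparing two lengths. The eigenvalues below $q$ carry a part of the initial error whose norm is about $q^{(\xi+1)/2}$. A curvature $q$ at the minimizer is only guaranteed to persist over a distance of about $q^{1/(p-2)}$. The quadratic rate survives exactly when the first length is at most of the order of the second.

**Organization** Section 2 sets up the model. Section 3 describes the methods and Section 4 states the rates. The proofs of the theorems are in the appendices.

## 2 Average-Case Analysis beyond Quadratics

Let $F:\mathbb R^d\to\mathbb R$ be a random convex $C^2$ function with $F(0)=0$, $\nabla F(0)=0$ and $\nabla^2F\preceq LI$. We consider

$$\min_{x\in\mathbb R^d}\ \{f(x):=F(x-x^\star)\},\qquad e_0:=x_0-x^\star\sim\mathcal N\big(0,\tfrac{R^2}{d}I\big).\tag{OPT}$$

The starting point $x_0$ is known, and $e_0$ is independent of $F$. We write $H=\nabla^2F(0)$, and $\mu_H$ for its empirical spectral distribution.

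**Definition 1.** *An* ensemble with spectrum $\mu$ *is a sequence of such problems, indexed by $d$, with $L$ and $R$ fixed and $\mu_H\to\mu$ weakly in probability.*

**Assumption 1.** *$\mu$ is a probability measure on $[0,L]$. On some interval $[0,s_0]$ it has a density lying between two positive multiples of $\lambda^\xi$, where $\xi>-1$.*

This includes the distributions $\nu_{\tau,\xi}$ of [Cun21]. The Marchenko–Pastur law of ratio one has $\xi=-1/2$.

**Definition 2.** *Let $p=k+\vartheta$, with $k\ge2$ an integer and $\vartheta\in(0,1]$. An ensemble is* $(p,M)$-smooth *if every $F$ in it is $C^k$ and satisfies $\|D^kF(x)-D^kF(y)\|\le M\|x-y\|^\vartheta$ in operator norm.*

Thus $p=3$ means a Lipschitz Hessian. Replacing $F$ by $F(R\,\cdot)/(LR^2)$ gives $L=R=1$ and turns $M$ into $MR^{p-2}/L$. The problem is local when this number is small.

A *first order method* makes $t$ queries to $(f,\nabla f)$ and returns a point $x_t$. It may be adaptive and randomized, and it need not stay in the span of the gradients. As in [Cun21], we let $d\to\infty$ with $t$ fixed, and then study the dependence on $t$.

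## 3 Optimization methods

### 3.1 Nesterov and Generalized Chebyshev methods

Nesterov's method starts from $y_0=x_0$ and iterates

$$x_{t+1}=y_t-\tfrac1L\nabla f(y_t),\qquad y_{t+1}=x_{t+1}+\tfrac{t}{t+3}(x_{t+1}-x_t).$$

On any $L$-smooth convex function it satisfies [Nes83; SBC16]

$$f(x_t)-f(x^\star)\le 2L\|x_0-x^\star\|^2/(t+1)^2.\tag{1}$$

For $\alpha,\beta>-1$, GCM$(\alpha,\beta)$ is the iteration

$$A_t(x_{t+1}-x_t)=B_t(x_t-x_{t-1})-\tfrac1L\nabla f(x_t),\tag{2}$$

where $A_0=\frac{\beta+1}{\alpha+\beta+2}$, $B_0=0$ and, for $t\geq1$,

$$A_t=\frac{(t+\beta+1)(t+\alpha+\beta+1)}{(2t+\alpha+\beta+1)(2t+\alpha+\beta+2)},\qquad B_t=\frac{t(t+\alpha)}{(2t+\alpha+\beta)(2t+\alpha+\beta+1)}.$$

On a quadratic it gives $x_t-x^\star=P_t(H)e_0$, with the Jacobi polynomial $P_t(\lambda)={}_2F_1(-t,t+\alpha+\beta+1;\beta+1;\lambda/L)$. The optimal tuning in [Cun21] has $\beta=\xi+2$.

Neither method ever reduces the weight of a past gradient.

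**Definition 3.** *A method is* cumulative *if its query points and iterates have the form*

$$y_k=x_0-\tfrac1L\sum_{j<k}w_{k,j}\nabla f(y_j),\qquad x_t=x_0-\tfrac1L\sum_{j<t}\bar w_{t,j}\nabla f(y_j),$$

*with nonnegative weights such that $w_{k,j}\le\bar w_{t,j}$ for $k<t$, $\ \bar w_{t,0}\ge c$ and $\sum_j\bar w_{t,j}\le Ct^2$, for constants $c,C>0$.*

**Proposition 3.1.** *Nesterov's method and every GCM are cumulative, also when they are run with an overestimate of $L$.*

*Proof.* The steps are positive and the momenta nonnegative, so the weight of each gradient is nondecreasing in time. For Nesterov's method it grows by at most one per step. For the GCM the weights sum to $-LP_t'(0)=t(t+\alpha+\beta+1)/(\beta+1)$. Overestimating $L$ multiplies all weights by a constant. □

### 3.2 The anchored method

We state the method for $L=R=1$.

> **Anchored method.** For $k=1,\dots,K$, choose an anchor $w_k$ and a weight $\eta_k\in(0,1]$. Obtain $y_k$ by running $\lceil40\eta_k^{-1/2}\rceil$ Nesterov steps, from $y_{k-1}$, on the $(1+\eta_k)$-smooth function
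> $$f(x)+\tfrac{\eta_k}2\|x-w_k\|^2.$$
> Then run $\lfloor t/2\rfloor$ Nesterov steps on $f$ from $y_K$, and return the result.

Here $K$ is the largest integer for which the $K$ stages use at most $t/2$ queries. If $K=0$ we take $y_0=x_0$. We use two kinds of anchors.

**Plain anchors.** Take $y_0=w_k=x_0$ and $\eta_k=4^{-k}$. This variant is deterministic and oblivious, and it needs to know only $L$.

The scheme itself is essentially the adaptive regularization of [AH16]. It follows the regularization path studied for ill-posed monotone equations in [Tau02; BH16].

**Filtered anchors.** Quadratic regularization saturates when $\xi$ is large, so in that case we improve the anchor at each stage. We first split $x_0$ into independent noisy copies of $x^\star$. This device is known in statistics as sample cloning [Nem00].

Set $\omega_0^2=2$ and $\omega_k=Z(K+1-k)$ for $1\le k\le K$, where $Z^2=2\sum_{i\le K}i^{-2}$. Then $\sum_k\omega_k^{-2}=1$. Draw independent $\zeta_k\sim\mathcal N(0,\omega_k^2I/d)$ and put

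$$x^{(k)}=x_0+\zeta_k-\bar\zeta,\qquad \bar\zeta=\sum_{j=0}^K\omega_j^{-2}\zeta_j.$$

**Proposition 3.2.** *The errors $e^{(k)}=x^{(k)}-x^\star$ are independent of each other and of $F$, with laws $\mathcal N(0,\omega_k^2I/d)$.*

*Proof.* The vector $\bar\zeta$ has the law of $e_0$. It is uncorrelated with the family $(\zeta_k-\bar\zeta)_k$, hence independent of it. So $(e_0+\zeta_k-\bar\zeta)_k$ has the law of $(\zeta_k)_k$. □

Let $P_n$ be the polynomial of GCM$(-\frac12,\xi+2)$. Take $y_0=x^{(0)}$ and

$$\rho_k=2^{2-k},\qquad\kappa_k=\rho_k^{2/(\xi+1)},\qquad n_k=\lfloor c_1\kappa_k^{-1/2}\rfloor,\qquad\eta_k=c_2\kappa_k\omega_k^{-2\xi-6},$$

$$w_k=y_{k-1}+P_{n_k}\big(\nabla^2f(y_{k-1})\big)\,(x^{(k)}-y_{k-1}).\tag{3}$$

The small constants $c_1,c_2$ depend on $\mu$, $p$ and $M$. In words, we run the GCM from a fresh copy of the starting point, on a quadratic centered at the current iterate. Returning to the initial guess after each linearization is an idea from iteratively regularized Newton methods [Bak92].

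No Hessian oracle is needed. In the recurrence for $P_n$, replace each product $\nabla^2f(y)v$ by $(\nabla f(y+hv)-\nabla f(y))/h$. The Hessian has a known modulus of continuity, so $h$ can be chosen to compute (3) within $\rho_k/10$, using $n_k+1$ queries. We assume exact arithmetic.

## 4 Local Average Case Rates

Define

$$\theta=(\xi+1)(p-2),\qquad\gamma=\begin{cases}\xi+1&\text{if }\theta\ge2,\\[2pt] \dfrac{2\theta}{2p-2-\theta}&\text{if }\theta<2.\end{cases}$$

In the second case $\gamma<\xi+1$. In the next two theorems, the constants $c,C>0$ depend only on $p$, on $MR^{p-2}/L$, and on $\mu$ rescaled to $[0,1]$.

**Theorem 1.** *Let $\mu$ satisfy Assumption 1, and let $p>2$. On every $(p,M)$-smooth ensemble with spectrum $\mu$, the anchored method satisfies*

$$\limsup_{d\to\infty}\mathbb E[f(x_t)-f(x^\star)]\le C\,LR^2\,t^{-2-2\gamma}\qquad(t\ge1)$$

*in each of the following cases:*

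*(a) with plain anchors, if $\xi<0$, or if $0\le\xi<1$ and $(\xi+1)\min(p-2,2)\ne2$;*

*(b) with filtered anchors, if $\xi\ge0$ and $\theta\ge2$.*

*For $p\ge3$, at least one of the two cases always applies.*

**Theorem 2.** *Let $\mu$ satisfy Assumption 1, and let $p>2$ and $M>0$. There is a $(p,M)$-smooth ensemble with spectrum $\mu$ on which, for every $t\ge1$, every first order method satisfies*

$$\liminf_{d\to\infty}\mathbb E[f(x_t)-f(x^\star)]\ge c\,LR^2\,t^{-2-2\gamma}.$$

For $p\ge3$ the optimal rate is therefore $\Theta(t^{-2-2\gamma})$. For $\xi<0$, a single method that knows only $L$ attains it for all $\xi$, $p$ and $M$ at once.

| $\xi$ | $p=3$ | $p=4$ | $p=5$ | $p\ge6$ | Quadratics |
|---|---|---|---|---|---|
| $-1/2$ | $t^{-18/7}$ | $t^{-14/5}$ | $t^{-38/13}$ | $t^{-3}$ | $t^{-3}$ |
| $0$ | $t^{-10/3}$ | $t^{-4}$ | $t^{-4}$ | $t^{-4}$ | $t^{-4}$ |
| $1/2$ | $t^{-22/5}$ | $t^{-5}$ | $t^{-5}$ | $t^{-5}$ | $t^{-5}$ |
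| $1$ | $t^{-6}$ | $t^{-6}$ | $t^{-6}$ | $t^{-6}$ | $t^{-6}$ |

Table 1: Optimal average case rates for the function value.

**Remark 1.** *For $p\geq3$, the optimal rate for $\mathbb E\|\nabla f(x_t)\|^2$ is $\Theta(t^{-4-2\gamma})$.* The lower bound is proved together with Theorem 2. For the upper bound, append $t$ steps of the method of [KF21]. From any point $x$, it returns a point whose squared gradient norm is at most $4L(f(x)-f(x^\star))/(t+1)^2$.

Dimension-free bounds on higher derivatives can fail in regression models. An example is $f(x)=\frac1n\sum_i\ell(a_i^\top(x-x^\star))$ with Gaussian features and $n$ proportional to $d$. When $\ell''$ lies between two positive constants, these models have a different property, which also suffices.

**Theorem 3.** *Consider an ensemble whose spectrum satisfies Assumption 1, and such that $\Gamma^{-1}H\preceq\nabla^2F(x)\preceq\Gamma H$ for all $x$, with $\Gamma$ independent of $d$. Suppose $\nabla^2F$ is Lipschitz with a known constant, which may depend on $d$. Use plain anchors if $\xi<0$ and filtered anchors otherwise. Then*

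$$\limsup_{d\to\infty}\mathbb E[f(x_t)-f(x^\star)]\le C\,LR^2\,t^{-2\xi-4},$$

*where $C$, $c_1$ and $c_2$ depend only on $\Gamma$ and on the rescaled $\mu$.*

We now return to the GCM itself. It does converge locally.

**Theorem 4.** *Let $\alpha>-1$, $\beta>1$ and $\delta\in(0,1)$. There are $c,C>0$, depending only on these parameters, with the following property. Let $f$ be convex, with a minimizer $x^\star$, an $M$-Lipschitz Hessian and $\nabla^2f\preceq(1-\delta)LI$. If $M\|x_0-x^\star\|\le cL$, then iteration (2) satisfies*

$$f(x_t)-f(x^\star)\le CL\|x_0-x^\star\|^2/t^2\qquad(t\ge1).$$

Its average case advantage, however, is lost.

**Theorem 5.** *Let $\mu$ satisfy Assumption 1. There are matrices $H$ and convex $C^\infty$ functions $\Phi$, whose derivatives of each positive order are bounded uniformly in $d$, with the following property. For every small enough $\varepsilon>0$, the functions $F(x)=\frac12\langle x,Hx\rangle+\varepsilon\Phi(x)$ form an ensemble with spectrum $\mu$. On this ensemble, for every $R>0$ and every cumulative method, there is $c>0$ such that*

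$$\liminf_{d\to\infty}\mathbb E[f(x_t)-f(x^\star)]\ge\frac{c}{(t\log t)^2}\qquad(t\ge2).$$

The reason is that an isotropic starting point is almost exact in any single direction. The first nonlinear gradient pushes the iterate along a very flat direction, and a cumulative method cannot undo this in time. An anchor keeps the information that $x_0$ carries about such directions.

## 5 Conclusion

For Gaussian initial errors in high dimension and $p\ge3$, two numbers determine the optimal average case exponent: the edge exponent $\xi$ at the minimizer, and the order of smoothness $p$.

| Problem class | Optimal average case rate |
|---|---|
| Quadratics | $t^{-2\xi-4}$ |
| Stable Hessian, as in Theorem 3 | $t^{-2\xi-4}$ |
| $p\ge3$ and $\theta\ge2$ | $t^{-2\xi-4}$ |
| $p\ge3$ and $\theta<2$ | $t^{-2-4\theta/(2p-2-\theta)}$ |

Table 2: Optimal rates under Assumption 1, with $\theta=(\xi+1)(p-2)$.

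In our reading of the conjecture of [Cun21], local convergence of the GCM holds under the hypotheses of Theorem 4. The quadratic average case rates fail for the GCM. Another method attains them exactly when $\theta\ge2$.

Two questions remain open. For Hölder Hessians, $2<p<3$, our bounds match except in the range $2\le\xi+1<2/(p-2)$, where we do not know the optimal exponent. We also do not know whether a deterministic method can cover all of case (b) of Theorem 1.

## A Proofs of Theorems 1 and 3

In Appendices A and B we take $L=R=1$ and $s_0\le1/2$, and we write

$$a=\xi+1,\qquad m=p-2,\qquad\text{so that}\qquad a/\gamma=\max\big(1,\ 1+\tfrac1m-\tfrac a2\big).$$

Constants $c,C$ do not depend on $d$, $t$ or the stage. "W.h.p." means with probability tending to one as $d\to\infty$. For each $t$ we use finitely many such events. In this appendix points are written relative to $x^\star$, so that $f=F$.

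Let $e\sim\mathcal N(0,I/d)$, and let $B$ be a matrix independent of $e$ whose norm is bounded uniformly in $d$. The conditional variance of $\|Be\|^2$ is at most $2\|B\|^4/d$, so

$$\|Be\|^2-\|B\|_F^2/d\to0\quad\text{in probability.}\tag{4}$$

Assumption 1 and a dyadic decomposition give, for all $q>0$ and any fixed $b>a$,

$$\mu([0,q])\le Cq^a,\qquad\int(1+\lambda/q)^{-b}\,d\mu\le Cq^a.\tag{5}$$

For each fixed $q$, the same bounds hold w.h.p. for $\mu_H$, after doubling $C$.

### A.1 Consequences of convexity and smoothness

**Lemma 6.** *Let $v$ be a unit vector, $s=\langle v,Hv\rangle$ and $r>0$. Then $\langle\nabla F(rv),v\rangle\ge c_0\,s\min(r,s^{1/m})$, where $c_0>0$ depends only on $p$ and $M$.*

*Proof.* The function $\varphi(\tau)=\langle v,\nabla^2F(\tau v)v\rangle$ is nonnegative. Its Taylor polynomial $Q$ at $0$, of degree $\lceil m\rceil-1$, satisfies $Q(0)=s$ and $|\varphi(\tau)-Q(\tau)|\le M\tau^m$. By equivalence of norms on polynomials of fixed degree, $\int_0^\ell|Q|\ge c\ell s$. Hence, for $\ell\le r$,

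$$\langle\nabla F(rv),v\rangle\ge\int_0^\ell|\varphi|\ge c\ell s-M\ell^{1+m}.$$

Take $\ell=\min\big(r,(cs/2M)^{1/m}\big)$. □

**Lemma 7.** *Let $q,r>0$, and suppose that $\langle w,v\rangle\le r\max(1,\langle v,Hv\rangle/q)$ for all unit vectors $v$. If $0<\eta\le c_0q\min(1,q^{1/m}/r)$, then the minimizer $z$ of $F+\frac\eta2\|\cdot-w\|^2$ satisfies $\|z\|\le r$.*

*Proof.* Suppose $\|z\|>r$. Let $v=z/\|z\|$ and $s=\langle v,Hv\rangle$. Optimality gives

$$\langle\nabla F(z),v\rangle+\eta\|z\|=\eta\langle w,v\rangle.$$

The first term is nonnegative, so $\langle w,v\rangle>r$, which forces $s>q$. Lemma 6 now gives $c_0s\min(r,q^{1/m})<\eta rs/q$. This contradicts the bound on $\eta$. □

The next lemma is a matrix form of Glaeser's inequality for nonnegative functions.

**Lemma 8.** *Let $m\le2$. Let $T[y]$ be the matrix $D^3F(0)[y,\cdot,\cdot]$ if $m>1$, and $T[y]=0$ otherwise. Then*

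$$\|\nabla^2F(y)-H-T[y]\|\le M\|y\|^m,\qquad\pm T[y]\preceq H+M\|y\|^mI.\tag{6}$$

*Moreover, if $\|y\|^m\le4\kappa$, then*

$$c(H+\kappa I)\preceq\nabla^2F(y)+\kappa I\preceq C(H+\kappa I).\tag{7}$$

*Proof.* The first bound is Taylor's formula. The second follows from it and $\nabla^2F(\mp y)\succeq0$. Applying the second bound to $2y$ gives $\pm T[y]\preceq\frac12H+2M\|y\|^mI$. Therefore $\pm(\nabla^2F(y)-H)\preceq\frac12H+3M\|y\|^mI$, which implies (7). □

When $a\ge1$ we may assume $m\le2$. Indeed, let $p>4$. For any $x$ and unit $v$, the function $\tau\mapsto\langle v,\nabla^2F(x+\tau v)v\rangle$ takes values in $[0,1]$. Its Taylor polynomial is then bounded by $1+M$ on $[0,1]$, and so has bounded coefficients. By polarization $\|D^4F\|\le C$, so the ensemble is $(4,C)$-smooth. Replacing $p$ by $4$ changes neither $\gamma=a$ nor the cases of Theorem 1.

### A.2 Reduction to a bound on $y_K$

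Let $z_k$ be the exact minimizer in stage $k$. The objective of that stage is $\eta_k$-strongly convex and $2$-smooth. Since $\sqrt8/40<1/14$, (1) gives

$$\|y_k-z_k\|\le\tfrac1{14}\|y_{k-1}-z_k\|.\tag{8}$$

Also by (1), $F(x_t)\le8\|y_K\|^2/t^2$.

We have $\|z_k\|\le\|w_k\|$, and $|P_n|\le1$ on $[0,1]$ by (11) below. So $\|y_K\|$ is at most a constant depending on $K$, times one plus the sum of the norms of the Gaussian errors used. In particular $\|y_K\|^2$ is uniformly integrable in $d$.

It therefore suffices to prove that $\|y_K\|\le Ct^{-\gamma}$ w.h.p. If $K=0$, then $t$ is bounded and this is immediate.

### A.3 Plain anchors

Fix $\eta\in(0,1]$, and let $z$ minimize $F+\frac\eta2\|\cdot-e_0\|^2$. We claim that in case (a), w.h.p.,

$$\|z\|\le C\eta^{\gamma/2}.\tag{9}$$

Given the claim, (8) yields $\|y_k\|\le\frac1{14}\|y_{k-1}\|+C2^{-k\gamma}$. Since $\gamma<2$, induction gives $\|y_K\|\le C2^{-K\gamma}$. The stages cost $O(2^K)$ queries, so $2^K\ge ct$, and case (a) follows.

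**Proof of (9) for $a<1$.** Fix $q>0$. By (4) and (5), w.h.p., every unit vector $v$ with $s=\langle v,Hv\rangle$ satisfies

$$\langle e_0,v\rangle\le\|(I+H/q)^{-1/2}e_0\|\,(1+s/q)^{1/2}\le Cq^{a/2}\max(1,s/q).$$

Lemma 7 gives $\|z\|\le Cq^{a/2}$, provided that $\eta\le c\min(q,q^{1+1/m-a/2})$. Both exponents are positive and at most $a/\gamma$. So the condition holds for $q=C'\eta^{\gamma/a}$ with $C'$ large.

**Proof of (9) for $1\le a<2$, $m\le2$ and $am\ne2$.** We compare $z$ with a solution of a linearized problem, in the spirit of approximate source conditions [BH16]. Let $q=\eta^{\gamma/a}\le1$, so that $\eta=q\min(1,q^{1/m-a/2})$. Let

$$u=\eta(H+qI)^{-1}e_0.$$

By (4) and (5), w.h.p.,

$$\|u\|\le C(\eta/q)\,q^{a/2}\le Cq^{1/m}.\tag{10}$$

By (6) and (10), $\|\nabla F(u)-Hu-\frac12T[u]u\|\le M\|u\|^{1+m}\le Cq\|u\|$.

It remains to bound $T[u]u$. Let $q_j=2^jq$ for $0\le j\le J$, where $1\le q_J<2$. Let $\Pi_j$ be the spectral projector of $H$ on $[0,q_j]$, with $\Pi_{-1}=0$, and let $u_j=(\Pi_j-\Pi_{j-1})u$. W.h.p.,

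$$\|u_j\|\le2\eta q_j^{-1}\|\Pi_je_0\|\le C\eta\,q_j^{a/2-1}.$$

For a unit vector $v$, (6) with $y=q_j^{1/m}v$ gives $\|\Pi_jT[v]\Pi_j\|\le(1+M)q_j^{1-1/m}$. By symmetry of the third derivative and telescoping,

$$\langle T[u]u,v\rangle=\langle T[v]u,u\rangle=\sum_j\big\langle T[v]u_j,(\Pi_j+\Pi_{j-1})u\big\rangle\le C\eta\|u\|\sum_jq_j^{a/2-1/m}.$$

Since $am\ne2$, the sum is at most $C\max(1,q^{a/2-1/m})=Cq/\eta$. Thus $\|\nabla F(u)-Hu\|\le Cq\|u\|$.

The gradient of the regularized objective at $u$ is

$$\nabla F(u)+\eta(u-e_0)=(\nabla F(u)-Hu)-(q-\eta)u,$$

and its norm is at most $Cq\|u\|$. Strong convexity and (10) give

$$\|z\|\le\|u\|+C(q/\eta)\|u\|\le Cq^{a/2}=C\eta^{\gamma/2}.\qquad\square$$

### A.4 Filtered anchors

Here $a\ge1$ and $2/a\le m\le2$. For $\alpha=-\frac12$ and $\beta=a+1$, the Jacobi estimates of [Sze75, Theorems 7.32.1 and 7.32.2] give

$$|P_n(\lambda)|\le1,\qquad P_n(\lambda)^2\le C\big(1+(n+1)^2\lambda\big)^{-a-3/2}\qquad(0\le\lambda\le1).\tag{11}$$

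Markov's inequality gives $|P_n'|\le2n^2$ on $[0,1]$. Hence $(1-P_n(\lambda))^2\le4n^2\lambda$.

We show by induction that $\|y_{k-1}\|\le\rho_k$ w.h.p. For $k=1$ this holds because $\|y_0\|^2\to2$.

For the inductive step we drop the index $k$, and write $y=y_{k-1}$, $e=e^{(k)}$ and $P=P_n(\nabla^2F(y))$. The point $y$ is a function of $F,e^{(0)},\dots,e^{(k-1)}$, so $e$ is independent of $(F,y)$. The computed anchor is

$$w=(I-P)y+Pe+\Delta,\qquad\|\Delta\|\le\rho/10.$$

Since $\kappa=\rho^{2/a}$ and $\rho\le2$, we have $\rho^m\le4\kappa$, so (7) applies. Let $v$ be any unit vector and $s=\langle v,Hv\rangle$.

*The old error.* By (7),

$$\|(I-P)v\|^2\le4n^2\langle v,\nabla^2F(y)v\rangle\le Cc_1^2(1+s/\kappa).$$

We fix $c_1$ small enough that

$$\langle(I-P)y,v\rangle\le\tfrac\rho{10}\max(1,s/\kappa).$$

*The fresh error.* By (11), $P_n(\lambda)^2\le C(1+\lambda/\kappa)^{-a-3/2}$. By (7) and the min-max principle, the ordered eigenvalues of $\nabla^2F(y)+\kappa I$ are at least $c$ times those of $H+\kappa I$. So (4) and (5) give, w.h.p.,

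$$\|Pe\|^2\le C\omega^2\kappa^a=C\omega^2\rho^2.$$

Let $\Pi$ be the spectral projector of $H$ on $[0,q']$, where $q'=c_3\kappa\omega^{-2}$. We have $\|\Pi P\|_F^2\le\operatorname{tr}\Pi$. Since $a\ge1$ and $\omega\ge1$, w.h.p.,

$$\|\Pi Pe\|^2\le C\omega^2(q')^a\le Cc_3^a\rho^2\le(\rho/10)^2$$

for $c_3$ small. Also $\|(I-\Pi)v\|^2\le s/q'$. Put $q=c_4\kappa\omega^{-4}$ with $c_4\le1$ small. Then

$$\langle Pe,v\rangle\le\tfrac\rho{10}+C\omega\rho\sqrt{s/q'}\le\tfrac\rho5\max(1,s/q).$$

*Contraction.* The events above do not depend on $v$. So w.h.p., for all unit $v$,

$$\langle w,v\rangle\le\tfrac25\rho\max(1,s/q).$$

Moreover $q^{1/m}/\rho\ge c\omega^{-4/m}\ge c\omega^{-2a}$. For $c_2$ small, the weight $\eta=c_2\kappa\omega^{-4-2a}$ is at most one and meets the condition of Lemma 7 with $r=\frac25\rho$. Hence $\|z_k\|\le\frac25\rho$, and (8) gives

$$\|y_k\|\le\tfrac25\rho+\tfrac1{14}\cdot\tfrac75\rho=\rho/2.$$

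This completes the induction.

The stages cost at most $C\sum_{k\le K}(K+1-k)^{2+a}2^{k/a}\le C2^{K/a}$ queries. By maximality of $K$ we get $2^{K/a}\ge ct$. So $\|y_K\|\le2^{1-K}\le Ct^{-a}$, which proves case (b).

Finally, suppose $p\ge3$, $\xi\ge0$ and $\theta<2$. Then $\xi<1$, and case (a) applies. Theorem 1 is proved. □

### A.5 Proof of Theorem 3

The hypothesis gives $\langle\nabla F(rv),v\rangle\ge r\langle v,Hv\rangle/\Gamma$. So Lemmas 6 and 7 hold for every $m>0$, with $c_0=1/\Gamma$. The hypothesis also gives (7) for all $y$ and $\kappa$.

These are the only consequences of higher smoothness used in A.3 for $a<1$ and in A.4. The Lipschitz constant of the Hessian enters only through the finite difference step $h$. Both arguments therefore apply with $m=2/a$, for which $\gamma=a$. □

## B Proof of Theorem 2

We build a function that has the prescribed Hessian at its minimizer, but equals a harder quadratic outside a small ball. We then show that no method reaches the ball.

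### B.1 Two lemmas on quadratics

The first lemma is a version of the reduction from arbitrary methods to Krylov methods [NY83; Che+23; DEM26]. We prove the form that we need.

**Lemma 9.** *Let $\nu$ be a finite measure on $[0,1]$ with infinite support. Let $A=UA_0U^\top$ act on $\mathbb R^{d'}$, where $U$ is Haar distributed and $A_0$ is deterministic, with eigenvalues $\lambda_i\in[0,1]$ such that $\frac1d\sum_i\delta_{\lambda_i}\to\nu$. Let $x^\star\sim\mathcal N(0,I/d)$ be independent of $U$. Run any first order method on $\frac12\langle x-x^\star,A(x-x^\star)\rangle$, with queries $u_0,\dots,u_{t-1}$ and output $u_t$. Then, for $l\in\{0,1,2\}$, w.h.p.,*

$$\min_{k\le t}\ \langle u_k-x^\star,A^l(u_k-x^\star)\rangle\ge\frac12\min_{\deg P\le t+1,\ P(0)=1}\int P^2\lambda^l\,d\nu.$$

*Proof.* Condition on the random seed of the method. Define lists of vectors by $S_0=(Ax^\star)$ and

$$S_{k+1}=(S_k,\ z_k,\ AS_k,\ Az_k),$$

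where $z_k$ is a measurably chosen unit vector orthogonal to $S_k$ such that $u_k\in\operatorname{span}(S_k,z_k)$. The data $\mathcal D_k=(\langle x^\star,Ax^\star\rangle,S_k)$ determine the answers to the first $k$ queries. Hence they determine $u_k$ and $z_k$.

We claim that, given $\mathcal D_k$, the law of $(A,x^\star)$ is invariant under $(A,x^\star)\mapsto(OAO^\top,Ox^\star)$ for every orthogonal $O$ fixing the vectors of $S_k$.

We use a standard fact. If a law is invariant under a compact group and we condition on an equivariant statistic, the conditional law is invariant under the stabilizer of the observed value. To see this, apply an independent Haar element to the sample. Given the original sample and the observed statistic, that element is uniform on a coset of the stabilizer.

This fact gives the claim for $k=0$. For the inductive step, apply it to the group fixing $S_k$ and $z_k$, and to the statistic $(AS_k,Az_k)$.

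By the claim, the laws of $\langle z_k,A^ix^\star\rangle$, of $\langle z_k,A^iz_j\rangle$ for $j<k$, and of $\langle z_k,A^iz_k\rangle$ do not change if $z_k$ is replaced by a conditionally independent uniform unit vector in $S_k^\perp$. This space has bounded codimension. So the first two quantities tend to $0$ in probability, and the third tends to $\int\lambda^id\nu/\nu([0,1])$. Also $\langle x^\star,A^ix^\star\rangle\to\int\lambda^id\nu$.

Consider the Gram matrix, for the form $\langle\cdot,A^l\cdot\rangle$, of the vectors $A^ix^\star$ with $0\le i\le t+1$ and $A^iz_j$ with $0\le i,j\le t$. It converges in probability to a block diagonal matrix. The limit is positive definite because $\nu$ has infinite support.

Each $x^\star-u_k$ is a combination of these vectors in which $x^\star$ has coefficient one. The minimum of the form over such combinations is the reciprocal of the first diagonal entry of the inverse Gram matrix. It therefore converges to the positive minimum in the statement. □

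**Lemma 10.** *For $s>0$ there is $c_s>0$ with the following property. If $0<4\sigma\le s$, $P(0)=1$ and $\deg P\le c_s\sigma^{-1/2}$, then*

$$\int_\sigma^sP(\lambda)^2\,\sigma^{1/2}\lambda^{-3/2}\,d\lambda\ge\tfrac12.$$

*Proof.* Suppose not, and write $P=1-\lambda Q$ and $n=\deg P$. The weight has mass at most $2$ on $[\sigma,s]$. From $(1-P)^2\le2+2P^2$ we get $\int_\sigma^sQ^2\lambda^{1/2}d\lambda\le5\sigma^{-1/2}$.

Expand $Q$ in Chebyshev polynomials of the second kind on $[0,s]$, and use $|U_k|\le k+1$ and Cauchy–Schwarz. This gives

$$S:=\max_{[0,s]}Q^2\le C_sn^3\int_0^sQ^2\lambda^{1/2}d\lambda\le C_sn^3\big(S\sigma^{3/2}+5\sigma^{-1/2}\big).$$

For $c_s$ small it follows that $S\sigma^2\le1/256$. Then $P\ge3/4$ on $[\sigma,4\sigma]$, where the weight has mass $1$. So the integral is at least $9/16$, a contradiction. □

### B.2 The case $\theta\ge2$

Take a randomly rotated quadratic with spectrum $\mu$. For $b>-1$, the orthonormal Jacobi expansion [Sze75, (4.1.1) and (4.3.3)] gives

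$$\min_{\deg P\le n,\ P(0)=1}\int_0^1P^2\lambda^b\,d\lambda=\Big(\sum_{k\le n}(2k+b+1)\tbinom{k+b}{k}^2\Big)^{-1}\ge cn^{-2b-2}.$$

Rescale this to $[0,s_0]$, and apply Lemma 9 with $b=\xi+l$. Taking $l=1$ gives the bound $ct^{-2\xi-4}$ for the function value. Taking $l=2$ gives $ct^{-2\xi-6}$ for the squared gradient.

### B.3 The case $\theta<2$

**One block.** Fix a smooth function $\chi$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Let $q>0$ and $0<2b\le r$. Let $B$ be symmetric with $\|B\|\le\varepsilon q$, where $\varepsilon\le1$. Define

$$\Psi_1(x)=\chi(\|x\|/r)\;qb\big(\sqrt{b^2+\|x\|^2}-b\big),\qquad\Psi_2(x)=\tfrac12\chi(\|x\|/b)\,\langle x,Bx\rangle.$$

In any dimension, the $i$-th derivative of the Euclidean norm at $x$ has norm at most $C_i\|x\|^{1-i}$. Apply this to $x$ and to $(b,x)$, and use the Leibniz rule. For $i\ge2$ we obtain

$$\|D^i\Psi_1\|\le C_iqb^{2-i},\qquad\|D^i\Psi_2\|\le C_i\varepsilon qb^{2-i}.\tag{12}$$

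In the same way, $\|\nabla^2\Psi_1\|\le C_\ast qb/r$ on the shell $r/2\le\|x\|\le r$, for an absolute constant $C_\ast$.

On the ball $\|x\|\le r/2$ the function $\Psi_1$ is convex. On the ball $\|x\|\le b$, which contains the support of $\Psi_2$, we have $\nabla^2\Psi_1\succeq\frac q3I$. We fix the absolute constant $\varepsilon$ so that $\|\nabla^2\Psi_2\|\le q/3$.

Put $\sigma=C_\ast qb/r$. For any $A$ with $\sigma I\preceq A\preceq\frac12I$, the function

$$G(x)=\tfrac12\langle x,Ax\rangle+\Psi_1(x)+\Psi_2(x)$$

has the following properties.

1. $G$ is convex, $G(0)=0$, $\nabla G(0)=0$ and $\nabla^2G\preceq(\frac12+Cq)I$.
2. $\nabla^2G(0)=A+qI+B$.
3. $G(x)=\frac12\langle x,Ax\rangle$ for $\|x\|\ge r$.
4. $G$ is $(p,C_pqb^{-m})$-smooth. This follows by interpolating (12) between $i=k$ and $i=k+1$, where $p=k+\vartheta$.

We choose $b=(C_pq/M)^{1/m}$, so that $G$ is $(p,M)$-smooth.

**The spectra.** For $j\ge j_0$, let $q=q_j=2^{-j}$ and

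$$d\mu_j=c\,q^a\lambda^{-1}\mathbf 1_{[q,s_0]}(\lambda)\,d\lambda.$$

We have $\sum_{j:\,q_j\le\lambda}q_j^a\le C\lambda^a$. So we can fix $c>0$ such that $\sum_j\mu_j\le\mu/2$.

Suppose $\sigma<\varepsilon q$, and define an increasing continuous map $\Theta$ on $[q,s_0]$ as follows. For $\lambda\ge(1+\varepsilon)q$, let $\Theta(\lambda)=\lambda-q$. On $[q,(1+\varepsilon)q]$, let $\Theta$ be the increasing map onto $[\sigma,\varepsilon q]$ that pushes $\mu_j$ to a multiple of $\lambda^{-3/2}d\lambda$. Then

$$\sigma\le\Theta(\lambda)\le\tfrac12,\qquad|\lambda-q-\Theta(\lambda)|\le\varepsilon q.$$

Let $\nu_j$ be the image of $\mu_j$ under $\Theta$. Its mass on $[\sigma,\varepsilon q]$ is $cq^a\log(1+\varepsilon)$, and $\int_\sigma^\infty\lambda^{-3/2}d\lambda=2\sigma^{-1/2}$. On $[\varepsilon q,s_0-q]$ its density is $cq^a/(\lambda+q)\ge c'q^a/\lambda$. Hence, for $j_0$ large,

$$d\nu_j\ge c_5\,q^a\,\sigma^{1/2}\lambda^{-3/2}\,d\lambda\quad\text{on }[\sigma,s_0/2],\tag{13}$$

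with $c_5$ independent of $j$ and $\sigma$.

We now set $r^2=c_5q^a/8$, which fixes $\sigma=C_\ast qb/r$. Since $am<2$, the ratio $b/r\propto q^{1/m-a/2}$ tends to zero as $j\to\infty$. So for $j_0$ large we have $2b\le r$, $\sigma<\varepsilon q$, $4\sigma\le s_0/2$ and $\frac12+Cq\le1$. Moreover,

$$\sigma_j\propto q_j^{1+1/m-a/2}=q_j^{a/\gamma},\qquad r_j^2\propto\sigma_j^\gamma.\tag{14}$$

**The ensemble.** We combine all scales in a direct sum, a device also used in [HJ26]. Block $j$ has dimension $d_j=\lfloor d\,\mu_j([0,1])\rfloor$, so finitely many blocks are nonempty for each $d$.

Let $H_j$ have its eigenvalues at the quantiles of $\mu_j$, and an independent Haar eigenbasis. Define $G_j$ as above, with

$$A=\Theta(H_j),\qquad B=H_j-q_jI-\Theta(H_j).$$

By property 2, $\nabla^2G_j(0)=H_j$. On the remaining coordinates we place a quadratic whose eigenvalues are the quantiles of $\mu-\sum_j\mu_j$. Let $F$ be the sum of all these functions.

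Then $F$ is convex and $\nabla^2F\preceq I$. By dominated convergence over $j$, $\mu_H\to\mu$. By Cauchy–Schwarz, the norm of a block diagonal tensor of order at least two is the largest norm of its blocks. So $F$ is $(p,M)$-smooth.

**The bound.** Take $x_0=0$. Given $t$, let $j\ge j_0$ be the smallest index with $t+1\le c_{s_0/2}\,\sigma_j^{-1/2}$. By (14), $\sigma_j\ge ct^{-2}$.

Reveal to the method all the other blocks, together with their components of $x^\star$. It then becomes a randomized first order method for block $j$ alone.

Run this method on the quadratic with matrix $\Theta(H_j)$ and the same minimizer. Apply Lemma 9 with $l=0$, Lemma 10 and (13). W.h.p., every query and the output lie at squared distance at least $c_5q_j^a/4=2r_j^2$ from the minimizer.

On that event, property 3 shows that the run on $G_j$ is identical. The other blocks contribute nonnegative terms, so w.h.p.

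$$f(x_t)-f(x^\star)\ge\sigma_jr_j^2\ge ct^{-2-2\gamma},\qquad\|\nabla f(x_t)\|^2\ge\sigma_j^2r_j^2\ge ct^{-4-2\gamma}.$$

Taking expectations proves Theorem 2 and the lower bound in Remark 1. □

## C Proofs of Theorems 4 and 5

### C.1 Proof of Theorem 4

We combine the Lyapunov argument of [SBC16] with the modified energy of the Verlet scheme. [Orv26] uses such an energy for the heavy ball method under strong convexity.

Take $L=1$ and $x^\star=0$. Implicit constants depend only on $\alpha,\beta,\delta$. Write

$$\phi=4(f-f(0)),\quad g_t=\nabla\phi(x_t),\quad v_t=x_{t+1}-x_t,\quad s_t=\tfrac12(v_t+v_{t-1}),\quad\kappa=\beta+\tfrac12>\tfrac32.$$

Define

$$E_t=\tfrac12\|v_t\|^2+\phi(x_t)+\tfrac12\langle g_t,v_t\rangle=\tfrac12\|v_t+\tfrac12g_t\|^2+U_t,\qquad U_t=\phi(x_t)-\tfrac18\|g_t\|^2,$$

and $N_t=t^2E_t+\|x_t\|^2$.

Smoothness gives $\|g_t\|^2\le8(1-\delta)\phi(x_t)$. So $U_t\ge\delta\phi(x_t)$, and $E_t$ is comparable to $\|v_t\|^2+\phi(x_t)$. By (2) and smoothness, $N_1\le C\|x_0\|^2$ and $N_{t+1}\le CN_t$. Also $\|v_{t-1}\|=O(\sqrt{E_t})$ for $t\ge1$.

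We have $4A_t=1+\kappa/t+O(t^{-2})$ and $4B_t=1-\kappa/t+O(t^{-2})$. So (2) reads

$$v_t-v_{t-1}=-g_t-\tfrac{2\kappa}ts_t+O(t^{-2}\sqrt{E_t}).\tag{15}$$

In particular,

$$v_{t-1}=s_t+\tfrac12g_t+O(\sqrt{E_t}/t),\qquad E_t=\tfrac12\|s_t\|^2+U_t+O(E_t/t).\tag{16}$$

**Energy.** Expanding the definition gives

$$E_t-E_{t-1}=\langle v_t-v_{t-1}+g_t,s_t\rangle+\big[\phi(x_t)-\phi(x_{t-1})-\tfrac12\langle g_t+g_{t-1},v_{t-1}\rangle\big].$$

The bracket is the error of the trapezoidal rule, so it is $O(M\|v_{t-1}\|^3)$. With (15), this yields

$$t^2E_t-(t-1)^2E_{t-1}=2tE_t-2\kappa t\|s_t\|^2+O\big(E_t+Mt^2E_t^{3/2}\big).\tag{17}$$

**Distance.** Let $Q_t=\frac12(\|x_{t+1}\|^2-\|x_t\|^2)$. Then

$$Q_t=\langle x_t,v_t\rangle+\tfrac12\|v_t\|^2,\qquad Q_{t-1}=\langle x_t,v_{t-1}\rangle-\tfrac12\|v_{t-1}\|^2.$$

Let $V_t=(t+\kappa)Q_t+(\kappa-\frac12)\|x_t\|^2$. By (15),

$$\begin{aligned}V_t-V_{t-1}&=t(Q_t-Q_{t-1})+\kappa(Q_t+Q_{t-1})\\&=t\big(\|s_t\|^2+\tfrac14\|g_t\|^2-\langle x_t,g_t\rangle\big)+O(t^{-2}N_t).\end{aligned}$$

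Since $\phi$ is convex and $4$-smooth, $\langle x_t,g_t\rangle\ge\phi(x_t)+\frac18\|g_t\|^2$. With (16) we get

$$V_t-V_{t-1}\le t\big(\tfrac32\|s_t\|^2-E_t\big)+Ct^{-2}N_t.\tag{18}$$

**Lyapunov function.** Let $\tau=4\kappa/3$, so that $2<\tau<2\kappa-1$. Let $\mathcal L_t=t^2E_t+\tau V_t$. The terms in $\|s_t\|^2$ cancel between (17) and (18), which leaves

$$\mathcal L_t-\mathcal L_{t-1}\le-\big(\tau-2-CM\sqrt{N_t}\big)\,tE_t+Ct^{-2}N_t.$$

Call $t$ *good* if $M\sqrt{N_t}\le\min(1,(\tau-2)/C)$. For a good $t$ we have $\mathcal L_t\le\mathcal L_{t-1}+Ct^{-2}N_t$.

Next we bound $\mathcal L_{t-1}$ from below for a good $t$. By (17), $(t-1)^2E_{t-1}=t^2E_t+O(N_t/t)$. By (16) and $\langle x_t,g_t\rangle\ge0$, we have $Q_{t-1}\ge\langle x_t,s_t\rangle-Ct^{-2}N_t$. Also $\|x_{t-1}\|^2=\|x_t\|^2+O(N_t/t)$ and $\|s_t\|^2\le2E_t(1+C/t)$. Therefore

$$\mathcal L_{t-1}\ge t^2E_t-\tau\sqrt2\,t\sqrt{E_t}\,\|x_t\|+\tau(\kappa-\tfrac12)\|x_t\|^2-CN_t/t.$$

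The quadratic form in $(t\sqrt{E_t},\|x_t\|)$ is positive definite, because $\tau<2\kappa-1$. So there is $t_0\ge2$, depending only on $\alpha,\beta,\delta$, such that every good $t\ge t_0$ satisfies

$$cN_t\le\mathcal L_{t-1},\qquad\mathcal L_t\le(1+Ct^{-2})\mathcal L_{t-1}.$$

**Induction.** The quantities $N_1,\dots,N_{t_0}$ and $\mathcal L_{t_0-1}$ are at most $C\|x_0\|^2$. So $t_0$ is good when $M\|x_0\|$ is small.

If $t_0,\dots,t$ are good, then $N_t\le C\mathcal L_{t_0-1}\le C\|x_0\|^2$. Hence $N_{t+1}\le C'\|x_0\|^2$, with $C'$ independent of $t$. When $M\|x_0\|$ is small, this makes $t+1$ good.

Thus $N_t\le C\|x_0\|^2$ for all $t$, and $\delta t^2\phi(x_t)\le N_t$ proves the theorem. □

### C.2 Proof of Theorem 5

Take $L=1$ and $s_0\le\frac12$, and write points relative to $x^\star$.

Let $H$ be diagonal. Its first $\lfloor\log d\rfloor$ eigenvalues are $\sigma_i=4^{-i}$, and we call the corresponding coordinates $z_i$. The other eigenvalues are the quantiles of $\mu$. Let $x'$ collect those other coordinates whose eigenvalue is at most $s_0$. Their proportion tends to $\pi_0=\mu([0,s_0])>0$.

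Fix a convex $C^\infty$ function $\varphi$ that vanishes on $(-\infty,0]$, with $\varphi'>0$ on $(0,\infty)$ and $\varphi'=1$ on $[1,\infty)$. Define

$$\Phi(x)=\varphi\Big(\sqrt{1+\|x'\|^2}-1+\sum_iz_i/i\Big).$$

This function is convex and nonnegative, and all its derivatives vanish at $0$. Since $\sum_ii^{-2}<\infty$, its derivatives of each positive order are bounded uniformly in $d$. It depends only on coordinates where $H\preceq\frac12I$. So for small $\varepsilon$, the functions $F=\frac12\langle x,Hx\rangle+\varepsilon\Phi$ form an ensemble with spectrum $\mu$.

At the query point $y_j$,

$$\partial F/\partial z_i=\sigma_iz_i(y_j)+h_j/i,$$

where $h_j\ge0$ is $\varepsilon$ times the value of $\varphi'$. At $y_0=e_0$, the argument of $\varphi$ tends in probability to $\sqrt{1+\pi_0R^2}-1>0$. So $h_0\ge c$ w.h.p.

Given $t\ge2$, let $i\ge1$ be the smallest index with $\sigma_iCt^2\le\frac14$, where $C$ is the constant of Definition 3. Then $\sigma_i\ge ct^{-2}$ and $i=O(\log t)$. Put

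$$S=\frac1i\sum_{j<t}\bar w_{t,j}h_j,\qquad Z=\max_{k<t}|z_i(y_k)|,\qquad\zeta=|z_i(e_0)|.$$

W.h.p. $S\ge c/i$, and $\zeta\to0$ in probability.

Definition 3 gives $Z\le\zeta+S+Z/4$, so $Z\le\frac43(\zeta+S)$. It also gives

$$|z_i(x_t)|\ge S-\zeta-Z/4\ge\tfrac23S-\tfrac43\zeta.$$

Hence, w.h.p.,

$$F(x_t)\ge\tfrac12\sigma_i\,z_i(x_t)^2\ge\frac{c}{(t\log t)^2}.$$

Taking expectations completes the proof. □
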